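# Scheduling edge AI inference under decision-dependent GPU interference: bounded fit and rate-optimal dynamic regret

Claude

*Autonomous unpublished manuscript*

**Abstract** Models that share a GPU slow each other down, so the latency that a scheduler observes depends on the placement it chose. Ji et al. formulated edge inference scheduling as an online integer program and stated sublinear regret and fit, treating latency as an exogenous input. We remove this assumption. Latency may be any bounded, time-varying function of the total weight of the co-located models, for known integer weights. It is observed exactly, but only for the deployed placement and with a lag of $L$ slots. Demand may be any sequence within the total capacity. We give an algorithm whose running time is polynomial in the instance size, the horizon $T$, and the sum of the weights. On every sample path, it meets the activation, processing, and hosting constraints in every slot, and it bounds the number of waiting queries independently of $T$. For a fixed system size, its expected regret against the one-shot integer optimums is $O(\sqrt{LT(1+Q)})$, where $Q$ is the expected quadratic variation of the unit costs. The algorithm needs neither $Q$ nor a Slater condition, and the bound does not depend on how the demand fluctuates. A lower bound on regret plus fit matches this rate for $1\le Q\le T/L$. In the original exogenous model, a variant attains constant fit and the optimal regret $O(1+V)$, where $V$ is the total variation of the unit costs.

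**Keywords** edge AI, inference, interference, GPU, online learning, dynamic regret

## 1 Introduction

Edge providers place several deep neural networks on one GPU to save energy and hardware. In each time slot, they decide which servers to activate, which models to load, and where to send the queries. Ji et al. [1] cast these decisions as an integer program with long-term constraints. Their main results, Theorems 2 and 3 of [1], state sublinear bounds on two quantities. The *fit* is the cumulative constraint violation. The *regret* is the excess cost over the sequence of one-shot optimums.

However, three difficulties separate these guarantees from the system they describe.

First, interference depends on the decision. The analysis in [1] treats the latency coefficients as exogenous, and richer interference models and delayed feedback are left to future work. A scheduler that sees the latency of one placement does not thereby learn the latency of another.

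Second, demand fluctuates. The proof in [1] gives regret of order $T^{2/3}\max\{P_T,V_g\}^{1/3}$, where $P_T$ is the path length of the optimums and $V_g$ is the variation of the constraints. An optimum must dispatch the current demand, so it moves whenever the demand does. If demand changes in a constant fraction of the slots, then $P_T=\Omega(T)$, even with constant costs.

Third, the deployed decisions are integers. The fit in [1] measures only the expected sum of the constraints, so a realized schedule may load models on inactive servers. Its proof also assumes strict feasibility, which cannot hold because two of the constraints are negatives of each other.

The strongest general results we know of leave these difficulties open. With full information, Supantha and Sinha [3] obtain regret and violation $O(\sqrt{T(1+P_T)})$, which is again linear under fluctuating demand. With bandit feedback, Si Salem [4] obtains regret $\tilde O(\min\{\sqrt{P_TT},V^{1/3}T^{2/3}\})$ and expected violation $\tilde O(\sqrt T)$, given a Slater condition and known variation budgets. Even without constraints, the $\tilde O(\sqrt{TV})$ bound of Wei et al. [5] for exact bandit feedback uses knowledge of $V$.

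In this study, latency may depend arbitrarily on a known integer-weighted sum of the co-located models. We assume bounded costs, exact observations, and demand within the total capacity. Rates are stated for a fixed system size, and the theorems give explicit constants.

1. The fit is $O(1)$ on every sample path and at every time. Only dispatching is deferred; all other constraints hold in every slot (Theorem 2).
2. The regret is $O(\sqrt{LT(1+Q)})$ against adaptive inputs, without knowledge of $Q$ (Theorem 3). We always have $Q\le V$, and $Q$ can be much smaller. Costs that oscillate in a band of width $T^{-1/2}$ have $Q\le1$ but may have $V\approx\sqrt T$. Our bound is then $O(\sqrt{LT})$, while $\sqrt{TV}\approx T^{3/4}$.
3. The rate is optimal in $T$, $L$, and $Q$ for $1\le Q\le T/L$. For $L=1$ and $2\le V\le T/2$, the minimax value of regret plus twice the fit is $\Theta(V)$ in the exogenous model and $\Theta(\sqrt{TV})$ under decision-dependent interference (Corollary 1 and Theorem 5).
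4. The running time is polynomial in the instance size, $T$, and the sum of the weights (Theorem 4). Some restriction is necessary, since general pairwise interference is intractable unless NP = RP (Theorem 1).

Section 2 formulates the problem, and Section 3 designs the algorithms. Section 4 analyzes them, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 System model and problem formulation

Table 1 collects the main notation.

**Table 1** Major notations

| Symbol | Description |
|---|---|
| $I,J,T$ | Numbers of servers, models, and slots |
| $x_{i,i',t},\ y_{i,j,t},\ z_{i,t}$ | Dispatching, placement, and activation decisions |
| $r_{i,t}$ | Number of queries submitted to server $i$ in slot $t$ |
| $w_j,\ W$ | Interference weight of model $j$, and the sum of the weights |
| $K,\ L$ | Total processing capacity, and feedback lag |
| $N,\ m$ | Number of cells, and a bound on the cells used by one action |
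| $D,\ F$ | Dimension of an action, and a bound on its $\ell_1$ norm |
| $\theta_t$ | Vector of unit costs (prices) in slot $t$ |
| $V_T,\ Q_T$ | Total and quadratic variation of the prices |

### 2.1 Decision-dependent latency

Let $y_{i,j,t}\in\{0,1\}$ indicate that model $j$ is placed on server $i$ in slot $t$, and let $S_{i,t}=\{j:y_{i,j,t}=1\}$. Each model has a known integer weight $w_j\ge0$. The *pressure* of a set $S$ is $w(S)=\sum_{j\in S}w_j$, and $W=\sum_jw_j$. The latency of model $j$ is

$$\Gamma_{i,j,t}=\ell_{i,j,t}\big(w(S_{i,t})\big)\,y_{i,j,t}.\tag{1}$$

The functions $\ell_{i,j,t}$ are unknown and need not be linear, convex, or monotone. Three choices of weights are of particular interest.

- With $w_j=0$, we recover the exogenous latency of [1].
- With $w_j=1$, latency is an arbitrary function of the number of co-located models, as measured in Figure 5 of [1].
- With $w_j=2^{j-1}$, latency is an arbitrary function of the co-located set. For five models, $W=31$.

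### 2.2 Edge AI inference system

The rest of the system is that of [1]. The variable $z_{i,t}\in\{0,1\}$ activates server $i$, and $x_{i,i',t}\in\mathbb Z_{\ge0}$ counts the queries sent from $i$ to $i'$. Model $j$ needs $d_j\ge0$ units of resource, and server $i$ has $\Omega_i\ge0$ units. Each model on server $i$ can process $R_i\in\mathbb Z_{>0}$ queries per slot. The constraints for each $i$ are

$$\text{(a)}\ \sum_{i'}x_{i,i',t}=r_{i,t},\qquad \text{(b)}\ |S_{i,t}|\le Jz_{i,t},$$
$$\text{(c)}\ \sum_{i'}x_{i',i,t}\le R_i|S_{i,t}|,\qquad \text{(d)}\ \sum_{j\in S_{i,t}}d_j\le\Omega_i .$$

With error rates $a_{j,t}$, communication costs $\sigma_{i,i',t}$, and energy costs $e_{i,t}$, the cost of a decision $M_t=(x_t,y_t,z_t)$ is

$$f_t(M_t)=\sum_{i,j}(\Gamma_{i,j,t}+a_{j,t}y_{i,j,t})+\sum_{i,i'}\sigma_{i,i',t}x_{i,i',t}+\sum_ie_{i,t}z_{i,t}.$$

Let $\nu_i$ be the largest number of models that fit on server $i$, and let $K=\sum_iR_i\nu_i$. We make three assumptions.

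- **A-1.** The numbers $\ell_{i,j,t}(\kappa)+a_{j,t}$, $\sigma_{i,i',t}$, and $e_{i,t}$ lie in $[0,1]$.
- **A-2.** The demand satisfies $r_t\in\mathbb Z_{\ge0}^I$ and $\|r_t\|_1\le K$. This is exactly the condition for (a)–(d) to have a solution.
- **A-3.** The scheduler learns $r_t$ after deploying $M_t$. From slot $t+L$ on, for a known $L\ge1$, it also knows $\sigma_t$, the energy costs of the servers it activated, and $\Gamma_{i,j,t}+a_{j,t}$ for the models it placed. The inputs of slot $t$ may depend on all earlier events, but not on the scheduler's random draws in slot $t$.

### 2.3 Problem formulation

**Regret and fit.** Let $M_t^*$ minimize $f_t$ over the integer decisions satisfying (a)–(d). As in [1], constraint (d) must hold in every slot. The others are measured through the vector $\mathbf g_t$ with entries

$$g_t^{1,i}=r_{i,t}-\sum_{i'}x_{i,i',t},\qquad g_t^{2,i}=-g_t^{1,i},$$
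$$g_t^{3,i}=|S_{i,t}|-Jz_{i,t},\qquad g_t^{4,i}=\sum_{i'}x_{i',i,t}-R_i|S_{i,t}|.$$

The two metrics are

$$Reg_T=\mathbb E\sum_{t=1}^T\big(f_t(M_t)-f_t(M_t^*)\big),\qquad Fit_T=\Big\|\Big[\mathbb E\sum_{t=1}^T\mathbf g_t(M_t)\Big]^+\Big\|_2 .$$

The benchmark $M_t^*$ is evaluated under the interference that its own placement would cause.

**Linear representation.** An *admissible action* is an integer decision that satisfies (b)–(d) and activates exactly the servers that host a model. Since $e_{i,t}\ge0$, we may take $M_t^*$ to be admissible. Let $\mathcal A$ be the set of admissible actions.

We introduce two kinds of *cells*.

- The placement cell $(i,j,\kappa)$, for $0\le\kappa\le W$, is used when $j\in S_i$ and $w(S_i)=\kappa$. Its price is $\ell_{i,j,t}(\kappa)+a_{j,t}$.
- The activation cell $i$ is used when $z_i=1$. Its price is $e_{i,t}$.

Let $\mathcal U$ be the set of cells, and put

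$$N=|\mathcal U|=I(J(W+1)+1),\quad m=I(J+1),\quad D=N+I^2,\quad F=m+K.$$

Note that $m\le N\le D$ and $D\ge3$.

We identify an action with the vector in $\mathbb Z_{\ge0}^D$ that lists its cell indicators and then $x$. An action uses at most $m$ cells and has $\ell_1$ norm at most $F$. The idle action is the zero vector. Listing the cell prices and $\sigma_t$ in $\theta_t\in[0,1]^D$ gives $f_t(M)=\langle\theta_t,M\rangle$. Define the linear map $B$ by $(BM)_i=\sum_{i'}x_{i,i'}$, and let $\mathcal A(\rho)=\{M\in\mathcal A:BM=\rho\}$.

**Variation.** We measure the change of the prices by

$$V_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_\infty,\qquad Q_T=\max_{1\le t_0<\dots<t_n\le T}\ \sum_{l=1}^n\|\theta_{t_l}-\theta_{t_{l-1}}\|_\infty^2 .$$

Then $Q_T\le V_T\le\sqrt{TQ_T}$. Neither quantity involves the demand.

**Problem challenges.** Our hardness proofs use one server with $R_1=1$. In that case $g_t^{1,1}+g_t^{4,1}=r_t-|S_t|$, so every algorithm satisfies

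$$Reg_T+2Fit_T\ \ge\ \mathbb E\sum_{t=1}^T\big(f_t(M_t)+r_t-|S_t|-f_t(M_t^*)\big).\tag{2}$$

The first theorem shows why interference needs some structure when $J$ is large.

**Theorem 1.** Consider one server on which model $j\in S$ has latency $\sum_{j'\in S\setminus\{j\}}A_{jj'}$, for a known constant matrix $A$. Suppose that a randomized algorithm runs in time polynomial in $J$ and $T$, obeys (d), and guarantees $Reg_T+2Fit_T\le J^cT^{1-\epsilon}$ for constants $c,\epsilon>0$. Then NP = RP.

*Proof.* Take a graph on $J$ vertices and an integer $k\le J$. Set $A_{jj'}=1/J$ on edges and $0$ elsewhere. Set $d_j=R_1=1$ and $\Omega_1=r_t=k$, and let all other costs be zero.

If the graph has an independent set of size $k$, then $f_t(M_t^*)=0$. Every term of (2) is then nonnegative, and it is at least $1/J$ unless $S_t$ is such a set. For $T=\lceil(2J^{c+1})^{1/\epsilon}\rceil$, the expected number of slots in which $S_t$ is not such a set is at most $T/2$. The algorithm therefore exhibits one with probability at least $1/2$. This decides the independent set problem with one-sided error. ∎

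## 3 Online algorithm design

Algorithm 1 has three parts. It plans a fractional decision for the previous slot's demand, including some exploration. It rounds the plans so that the cumulative rounding error stays bounded. It also runs occasional random audits to learn how much exploration is needed.

**Algorithm 1** Plan, round, and audit

*Initialize* $r_0=0$, and give the reservoir weight $D$ on the idle action. For $t=1,\dots,T$:

1. Invoke Algorithm 3 to obtain the plan $p_t$, the parameter $\gamma_t$, and the eligible cells.
2. With probability $1/\gamma_t$, make $t$ an **audit slot** and draw $u$ uniformly from $\mathcal U$.
   - If $u$ is eligible, deploy an action of $\mathcal A(r_{t-1})$ that uses $u$. When its price arrives, record the score $Z_t=h_{u,t}$ defined in (6).
   - If not, deploy any action of $\mathcal A(r_{t-1})$ and record $Z_t=0$.
3. Otherwise, make $t$ a **regular slot**. Deploy the action that Algorithm 2 returns for $p_t$, and record $Z_t=0$.

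### 3.1 Relaxation-rounding mechanism

**Relaxation.** We relax to mixtures of admissible actions. For a demand $\rho$ and a cell $u$, define

$$\mathcal P^0(\rho)=\{p\in\operatorname{conv}\mathcal A:Bp=\rho\},\qquad \mathcal P^u(\rho)=\{p\in\mathcal P^0(\rho):p_u=1\}.$$

**Proposition 1.** Let the entries of $\hat\theta\in[0,1]^D$ be multiples of $1/T$, let $\rho$ satisfy A-2, and let $u\in\mathcal U\cup\{0\}$. In time polynomial in $I,J,W,T$ and the input bit length, one can decide whether $\mathcal P^u(\rho)$ is nonempty. If it is, one can also compute

(i) a minimizer of $\langle\hat\theta,p\rangle$ over $\mathcal P^u(\rho)$, as an explicit mixture of admissible actions;

(ii) an integer action in $\mathcal A(\rho)\cap\mathcal P^u(\rho)$.

The set $\mathcal P^0(\rho)$ is always nonempty.

*Proof.* Call a set of models *allowed* at server $i$ if it satisfies (d) and, when $u$ is a cell of server $i$, uses $u$. Let $\hat c_{i,n}$ be the least estimated cost of an allowed set of size $n$. Sizes with no allowed set are omitted.

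For a fixed final pressure $\kappa$, the cost is a sum over the models, plus the activation price if $n\ge1$. We can therefore use the cost-indexed knapsack recursion of [12]. Scan the models, and store the least resource demand for each triple of size, pressure, and cost so far. There are at most $(J+1)(W+1)(JT+1)$ triples. A required placement cell fixes $\kappa$ and forces one model. A required activation cell excludes $n=0$. This computes all $\hat c_{i,n}$ and sets attaining them.

Now solve the following linear program in $\lambda,x\ge0$, where $\hat\sigma$ is the link part of $\hat\theta$:

$$\min\ \sum_{i,n}\hat c_{i,n}\lambda_{i,n}+\sum_{i,i'}\hat\sigma_{i,i'}x_{i,i'}\tag{3}$$
$$\text{s.t.}\quad\sum_n\lambda_{i,n}=1,\qquad\sum_{i'}x_{i,i'}=\rho_i,\qquad\sum_{i'}x_{i',i}\le R_i\sum_nn\lambda_{i,n}\qquad\forall i.$$

Every $p\in\mathcal P^u(\rho)$ gives a feasible point of no larger cost, by letting $\lambda_{i,n}$ be the weight of its actions with $n$ models on server $i$.

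Conversely, take a feasible point and put $\bar n_i=\sum_nn\lambda_{i,n}$. At server $i$, draw $n$ from $\lambda_i$ and load the cheapest allowed set of size $n$. Independently, choose source $i'$ with probability $x_{i',i}/(R_i\bar n_i)$, and no source with the remaining probability. If $\bar n_i=0$, choose no source. Send $R_in$ queries from the chosen source to $i$.

Every outcome is admissible. The mean lies in $\mathcal P^u(\rho)$, and its cost is the objective value of (3). Coupling the servers through one uniform random variable leaves at most $I(I+1)(J+1)$ outcomes. This proves (i).

For (ii), load an allowed set of the largest size on every server. Feasibility of (3) shows that the resulting capacity is at least $\|\rho\|_1$, so greedy routing dispatches $\rho$. For $u=0$ this capacity is $K$, which proves the last claim. ∎

**Rounding.** The *reservoir* is a list of admissible actions with nonnegative weights that sum to $D$. Let $\omega_t$ be its weighted sum at the end of slot $t$, so $\omega_0=0$.

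**Algorithm 2** Rounding component

1. Add the actions of the mixture $p_t$, with their weights, to the reservoir. The total weight becomes $D+1$.
2. By Carathéodory's theorem, reduce the list to at most $D+1$ actions with the same total weight and weighted sum.
3. Choose an action of weight at least $1$, lower its weight by $1$, and return it.

**Core insight.** Only admissible actions are mixed, so rounding cannot break (b)–(d). The reservoir bounds the rounding error in every coordinate. In the dispatching coordinates, this bounds the backlog. In the cell coordinates, it forces a cell to be deployed, and hence observed, once enough of it has been planned. The rounding step adapts the linear-dependence method of Bárány and Grinberg [10]; see also Tijdeman [11].

### 3.2 Planning-auditing mechanism

We set $\theta_s=0$ for $s\le0$.

**Algorithm 3** Online learning component

1. For each cell $u$, take its price in the last regular slot $s\le t-L$ that used it, or $0$ if there is none. For the links, take $\sigma_{t-L}$. Round all these values down to multiples of $1/T$ to obtain $\hat\theta_t$.
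2. Set
$$H_t=\sum_{s\le t-L}Z_s,\qquad\gamma_t=1+\Big\lceil\sqrt{T/(L+H_t)}\Big\rceil\ \ge2.\tag{4}$$
3. Call $u$ *eligible* if $\mathcal P^u(r_{t-1})\ne\emptyset$. For $u=0$ and for each eligible $u$, compute a minimizer $\pi_t^u$ of $\langle\hat\theta_t,\cdot\rangle$ over $\mathcal P^u(r_{t-1})$. Set $\Delta_{u,t}=\langle\hat\theta_t,\pi_t^u-\pi_t^0\rangle\ge0$.
4. With sums over the eligible cells, set
$$q_{u,t}=\frac1{N+\gamma_t\Delta_{u,t}},\qquad p_t=\sum_uq_{u,t}\pi_t^u+\Big(1-\sum_uq_{u,t}\Big)\pi_t^0.\tag{5}$$

The weights $q_{u,t}$ sum to at most $1$. Hence $p_t\in\mathcal P^0(r_{t-1})$, and $p_{u,t}\ge q_{u,t}$ for every eligible $u$. The audit score of an eligible cell is

$$h_{u,t}=\Big[\hat\theta_{u,t}-\theta_{u,t}-\frac1{m\gamma_tq_{u,t}}\Big]^+\in[0,1].\tag{6}$$

We write $h_t$ for the sum of $h_{u,t}$ over the eligible cells.

**Core insight.** Rule (5) is inverse gap weighting [7, 8], with one covering plan per cell as in [9]. The score (6) is the part of a price drop that the gap of the cell does not absorb. Audits sample these scores, and (4) increases exploration when they are large. This follows the ideas of self-confident tuning [13] and random testing for change [14].

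Exploration needs no spare capacity. The benchmark uses only eligible cells, and Proposition 1(ii) lets us audit any eligible cell while dispatching $r_{t-1}$ exactly.

## 4 Performance analysis

Let $b_t=\sum_{s\le t}(r_s-BM_s)$ be the vector of queries that are still waiting after slot $t$. Theorems 2–4 concern Algorithm 1 under A-1 to A-3.

**Theorem 2.** On every sample path and for every $t$, the decision $M_t$ is integral and satisfies (b)–(d). Moreover,

$$b_t\ge r_t\ \text{ entrywise},\qquad\|b_t\|_1\le(D+1)K.$$

In particular, $Fit_T\le(D+1)K$.

*Proof.* See Section 4.1, via Lemma 1.

**Theorem 3.** The regret satisfies

$$Reg_T\le14\,D(D+F)\sqrt{LT\,(1+\mathbb EQ_T)}.$$

*Proof.* See Section 4.2. Lemma 2 reduces the regret to that of the plans, and Lemma 3 bounds the regret of one plan. Lemmas 4 and 5 control the estimation errors and the audits.

**Corollary 1.** Suppose that the whole vector $\theta_t$ is known from slot $t+L$ on. The exogenous model of [1] is the case $W=0$, $L=1$. Modify the algorithm by omitting the audits, rounding down $\theta_{t-L}$ to obtain $\hat\theta_t$, and taking $p_t=\pi_t^0$.

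(i) This deterministic algorithm satisfies Theorem 2, and
$$\sum_t\big(f_t(M_t)-f_t(M_t^*)\big)\le(D+2L+3)F(1+V_T).$$

(ii) Let $L=1$ and let the inputs be fixed in advance. If $M_t$ is instead sampled from the mixture $\pi_t^0$, then (b)–(d) hold in every slot, $Fit_T\le K$, and
$$Reg_T\le F+\sum_{t=1}^T\|\pi_{t+1}^0-\pi_t^0\|_1.$$

*Proof.* See Section 4.3.

Part (ii) is the familiar rule of playing the previous minimizer [15]. We include it to cover inputs whose prices vary rapidly while the optimums do not. Its path length refers to the relaxation of Section 3.1, which differs from that of [1].

**Theorem 4.** Each slot takes time polynomial in $I,J,W,T$ and the input bit length.

*Proof.* A slot uses Proposition 1 at most $N+1$ times. Step 2 of Algorithm 2 finds a basic feasible solution of a linear system with $D+1$ equations and polynomially many variables.

Each plan and each score has polynomial bit length, because $\gamma_t$ is an integer at most $2+\sqrt T$. The vector $\omega_t$ is a sum of at most $T$ plans minus integer vectors, so it also has polynomial bit length. The same holds for the reservoir weights, which solve an integer linear system with independent columns. ∎

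**Physical meaning of the theorems.** No query is dispatched before it has been seen, no model is loaded on an inactive server, and no server is overloaded. The number of waiting queries is bounded independently of the horizon. The time-averaged regret has nonpositive upper limit whenever $L(1+\mathbb EQ_T)=o(T)$, however erratic the demand is.

### 4.1 Proof of Theorem 2

**Lemma 1.** Algorithm 2 is well defined. We have $\omega_t=\omega_{t-1}+p_t-M_t$ in regular slots and $\omega_t=\omega_{t-1}$ in audit slots. For all $t$ and all cells $u$,

$$\omega_t\ge0,\qquad\omega_{u,t}\le D,\qquad\|\omega_t\|_1\le DF,\qquad\|B\omega_t\|_1\le DK.$$

*Proof.* After step 2, at most $D+1$ weights sum to $D+1$, so one of them is at least $1$. Step 3 leaves nonnegative weights that sum to $D$. Thus $\omega_t\in D\cdot\operatorname{conv}\mathcal A$, and the bounds follow from those for a single action. ∎

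Every deployed action is admissible, so (b)–(d) hold. In an audit slot, $BM_t=r_{t-1}$. In a regular slot, $Bp_t=r_{t-1}$. In both cases Lemma 1 gives $BM_t=r_{t-1}-B(\omega_t-\omega_{t-1})$. Summing over the slots yields

$$b_t=r_t+B\omega_t.$$

Hence $b_t\ge r_t$ and $\|b_t\|_1\le(D+1)K$. The cumulative sums of $g^2$, $g^3$, and $g^4$ are nonpositive, and that of $g^1$ equals $b_t$. This proves Theorem 2. ∎

### 4.2 Proof of Theorem 3

Let $\mathcal R$ be the set of regular slots, let $M_0^*=0$, and write $\bar Q=1+Q_T$ and $\xi_t=\theta_t-\hat\theta_t$.

Extending the prices by zero to $s\le0$ adds at most one nonzero increment to any increasing sequence of times. The quadratic variation of the extended sequence is therefore at most $\bar Q$. Splitting the slots into residue classes modulo $L$, and then applying Cauchy–Schwarz, gives

$$\sum_{t=1}^T\|\theta_t-\theta_{t-L}\|_\infty^2\le L\bar Q,\qquad\sum_{t=1}^T\|\theta_t-\theta_{t-L}\|_\infty\le\sqrt{LT\bar Q}.\tag{7}$$

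The first lemma accounts for the rounding and for dispatching one slot late.

**Lemma 2.** On every sample path,

$$\sum_t\big(f_t(M_t)-f_t(M_t^*)\big)\le\sum_{t\in\mathcal R}\langle\theta_t,p_t-M_{t-1}^*\rangle+F(T-|\mathcal R|)+(D+1)FV_T.$$

*Proof.* Since $M_0^*=0$ and $f_T(M_T^*)\ge0$,

$$\sum_{t=1}^T\langle\theta_t,M_{t-1}^*-M_t^*\rangle\le\sum_{t=1}^{T-1}\langle\theta_{t+1}-\theta_t,M_t^*\rangle\le FV_T.$$

It remains to compare $M_t$ with $M_{t-1}^*$. An audit slot contributes at most $F$. For the regular slots, Lemma 1 and summation by parts give

$$\sum_{t\in\mathcal R}\langle\theta_t,M_t-p_t\rangle=\sum_{t=1}^{T-1}\langle\theta_{t+1}-\theta_t,\omega_t\rangle-\langle\theta_T,\omega_T\rangle\le DFV_T.$$

Adding these bounds proves the lemma. ∎

Next, we bound the regret of one plan.

**Lemma 3.** For every $t$ and every $M\in\mathcal A(r_{t-1})$,

$$\langle\theta_t,p_t-M\rangle\le\frac{2N}{\gamma_t}+h_t+\sum_{u\in\mathcal U}p_{u,t}|\xi_{u,t}|+2K\Big(\|\theta_t-\theta_{t-L}\|_\infty+\frac1T\Big).\tag{8}$$

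Moreover,

$$h_t\le\frac{m\gamma_t}4\sum_{u\in\mathcal U}p_{u,t}\xi_{u,t}^2.\tag{9}$$

*Proof.* Drop the index $t$, and let $\Delta=\langle\hat\theta,M-\pi^0\rangle\ge0$. By (5),

$$\langle\hat\theta,p-M\rangle=\sum_uq_u\Delta_u-\Delta\le N/\gamma-\Delta.$$

If $M$ uses a cell $u$, then $M\in\mathcal P^u(r_{t-1})$. So $u$ is eligible and $\Delta_u\le\Delta$. By (6), such a cell satisfies

$$-\xi_u\le h_u+\frac{N+\gamma\Delta_u}{m\gamma}\le h_u+\frac1m\Big(\frac N\gamma+\Delta\Big).$$

The action $M$ uses at most $m$ cells. The cell part of $-\langle\xi,M\rangle$ is therefore at most $h+N/\gamma+\Delta$. The cell part of $\langle\xi,p\rangle$ is at most $\sum_up_u|\xi_u|$.

The link parts of $p$ and $M$ each have $\ell_1$ norm at most $K$. Each link error is at most $\|\theta_t-\theta_{t-L}\|_\infty+1/T$ in absolute value. Adding all these bounds cancels $\Delta$ and proves (8).

For (9), use $[s-1/\alpha]^+\le\alpha s^2/4$ with $s=-\xi_u$ and $\alpha=m\gamma q_u$. Then use $q_u\le p_u$. ∎

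The next lemma shows that bounded rounding error keeps the estimates fresh. Define

$$\mathcal E=\sum_{t\in\mathcal R}\sum_{u\in\mathcal U}p_{u,t}\xi_{u,t}^2 .$$

**Lemma 4.** On every sample path, $\mathcal E\le6NDL\bar Q$.

*Proof.* Fix a cell $u$. Let $s_1<\dots<s_n$ be the regular slots that use it, and put $s_0=1-L$ and $s_{n+1}=\infty$. For $0\le l\le n$, let

$$G_l=\{t\in\mathcal R:s_l\le t-L<s_{l+1}\}.$$

These sets partition $\mathcal R$. For $t\in G_l$, the estimate $\hat\theta_{u,t}$ is $\theta_{u,s_l}$ rounded down. Hence

$$\xi_{u,t}^2\le3(\theta_{u,t}-\theta_{u,t-L})^2+3(\theta_{u,t-L}-\theta_{u,s_l})^2+3/T^2.\tag{10}$$

No regular slot strictly between $s_l$ and $s_{l+1}$ uses $u$. In each regular slot of that interval, $\omega_u$ increases by $p_{u,t}$, and it stays in $[0,D]$. So the slots of $G_l$ before $s_{l+1}$ have total planned weight at most $D$. At most $L$ other slots lie in $G_l$, and $p_{u,t}\le1$. Thus

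$$\sum_{t\in G_l}p_{u,t}\le D+L.$$

For each nonempty $G_l$, choose $t_l\in G_l$ maximizing $|\theta_{u,t-L}-\theta_{u,s_l}|$. The intervals $[s_l,t_l-L]$ are disjoint, so

$$\sum_l(\theta_{u,t_l-L}-\theta_{u,s_l})^2\le\bar Q.$$

Multiply (10) by $p_{u,t}$, sum over $t$, and apply (7) to the first term. This gives

$$\sum_{t\in\mathcal R}p_{u,t}\xi_{u,t}^2\le3L\bar Q+3(D+L)\bar Q+3\le3(D+2L+1)\bar Q.$$

Since $D\ge3$ and $L\ge1$, we have $D+2L+1\le2DL$. Summing over the $N$ cells completes the proof. ∎

The last lemma shows that the audits tune $\gamma_t$ correctly. Write $X=\sqrt{LT\,\mathbb E\bar Q}$, so that $X\ge1$.

**Lemma 5.** We have

$$\mathbb E(T-|\mathcal R|)=\mathbb E\sum_t\frac1{\gamma_t}\le2DX,\qquad\mathbb E\sum_th_t\le8NDX.$$

*Proof.* Let $\mathbb E_t$ condition on the past and on the inputs of slot $t$, before that slot's random draws. By A-3, this fixes $\gamma_t$, $p_t$, $\xi_t$, and $h_t$. The audit probability is $1/\gamma_t$, which gives the stated equality. Also,

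$$\mathbb E_tZ_t=\frac{h_t}{N\gamma_t}.\tag{11}$$

Put $Z=\sum_{t\le T}Z_t$. Each slot is regular with conditional probability at least $1/2$. By (9), (11), and Lemma 4,

$$\mathbb EZ\le\frac m{4N}\,\mathbb E\sum_{t=1}^T\sum_up_{u,t}\xi_{u,t}^2\le\frac m{2N}\,\mathbb E\mathcal E\le3mDL\,\mathbb E\bar Q.$$

Jensen's inequality and $1+3mD\le4D^2$ now give

$$\mathbb E\sqrt{T(L+Z)}\le2DX.\tag{12}$$

By (4), $1/\gamma_t\le\sqrt{(L+Z)/T}$. Summing over $t$ and using (12) proves the first bound.

For the second, each score is at most $1$, so $L+H_t\ge Z_1+\dots+Z_t$. Also $\gamma_t\le2+\sqrt{T/(L+H_t)}$. We use $a/\sqrt{s+a}\le2(\sqrt{s+a}-\sqrt s)$, which holds for $a>0$ and $s\ge0$, together with $Z\le T$. This yields

$$\sum_t\gamma_tZ_t\le2Z+\sqrt T\sum_{t:Z_t>0}\frac{Z_t}{\sqrt{Z_1+\dots+Z_t}}\le2Z+2\sqrt{TZ}\le4\sqrt{TZ}.$$

By (11) and (12), $\mathbb E\sum_th_t=N\,\mathbb E\sum_t\gamma_tZ_t\le8NDX$. ∎

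We now combine the lemmas. Since $\sum_up_{u,t}\le m$, Cauchy–Schwarz and Lemma 4 give

$$\mathbb E\sum_{t\in\mathcal R}\sum_up_{u,t}|\xi_{u,t}|\le\mathbb E\sqrt{mT\mathcal E}\le\sqrt{6mND}\,X\le2D^2X.$$

By (7), the last term of (8) contributes at most $2K(X+1)\le4FX$ in total. Also $\mathbb EV_T\le X$. Apply Lemma 3 with $M=M_{t-1}^*$ in Lemma 2, and then use Lemma 5:

$$Reg_T\le\big[(2N+F)\,2D+8ND+2D^2+4F+(D+1)F\big]X\le(14D^2+5DF)X.$$

This proves Theorem 3. ∎

### 4.3 Proof of Corollary 1

For (i), Lemmas 1 and 2 and the proof of Theorem 2 apply unchanged. The plan $\pi_t^0$ minimizes the estimated cost, so

$$\langle\theta_t,\pi_t^0-M_{t-1}^*\rangle\le2F\big(\|\theta_t-\theta_{t-L}\|_\infty+1/T\big).$$

By the triangle inequality, these terms sum to at most $2FL(1+V_T)+2F$. Lemma 2 adds $(D+1)FV_T$.

For (ii), $\mathbb EM_t=\pi_t^0$, so $\mathbb Eb_T=r_T$ and $Fit_T\le K$. Define $\pi_{T+1}^0$ by the same rule as the other plans. The plan $\pi_{t+1}^0$ minimizes the rounded prices of slot $t$ over a set containing $M_t^*$. Hence $\langle\theta_t,\pi_{t+1}^0\rangle\le f_t(M_t^*)+F/T$, and

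$$Reg_T\le F+\sum_t\langle\theta_t,\pi_t^0-\pi_{t+1}^0\rangle.$$

The claim follows from $\|\theta_t\|_\infty\le1$. ∎

## 5 Lower bounds

The following bounds apply to every randomized algorithm that makes integer decisions and obeys (d) in every slot. The algorithm may violate (a)–(c), know the variation budget, and use unlimited computation. The instances have one server, constant demand, and inputs fixed in advance.

**Theorem 5.**

(i) Let $n$ be a positive integer with $nL\le T$, and let $0<\varepsilon\le1$. Even if all prices are revealed with lag $L$, there is a two-model instance with $W=0$ such that
$$Q_T\le n\varepsilon^2,\qquad V_T\le n\varepsilon,\qquad Reg_T+2Fit_T\ge\varepsilon nL/2.$$

(ii) Let $n$ be an integer with $1\le n\le T/4$. Under the feedback of A-3, there is a three-model instance with $W=7$ such that
$$V_T\le2n,\qquad Reg_T+2Fit_T\ge\sqrt{nT}/16.$$

*Proof.* In both parts, $d_j=R_1=1$ and all costs other than latency are zero. We bound the right side of (2) for a random instance. Some fixed instance then attains the bound.

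(i) Let $\Omega_1=r_t=1$. Divide the first $nL$ slots into blocks of length $L$. In each block, an independently and uniformly chosen model has latency $\varepsilon$, and the other has latency $0$. Afterwards both latencies are $0$. The prices change at most $n$ times, each time by at most $\varepsilon$, which gives the variation bounds.

The optimum always costs $0$. No feedback from a block arrives before that block ends. A slot of a block therefore contributes $\varepsilon/2$ in expectation to (2) if a model is placed, and $1$ otherwise. Later slots contribute nonnegative amounts.

(ii) We embed the hidden-window construction of Wei et al. [5] in the co-location problem. Let $\Omega_1=r_t=2$ and $w=(1,2,4)$. A model running alone has latency $0$. The pairs $\{1,2\}$ and $\{2,3\}$ cost $1/2$ and $1$, respectively. The pair $\{1,3\}$ costs $0$ in certain hidden windows and $1$ elsewhere. The cost of each pair is assigned to one of its models.

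Let $k=\lfloor\sqrt{T/n}\rfloor\ge2$. Form $n$ blocks, each consisting of $k$ windows of $k$ slots. Choose one hidden window independently and uniformly in each block. Then $V_T\le2n$.

Every term of (2) is nonnegative. Outside the hidden windows, playing $\{1,3\}$ contributes $1/2$. Inside them, every other placement contributes at least $1/2$.

Fix the random seed and the earlier blocks. Run the algorithm on the current block with no hidden window, and suppose that it plays $\{1,3\}$ in exactly $y$ windows. The actual run agrees with this one until it plays $\{1,3\}$ in the hidden window.

If the hidden window is not among those $y$, the block contributes at least $k/2$. If it is the $l$-th of them, the block contributes at least $(l-1)/2$. The expected contribution is thus at least

$$\frac1k\Big(\frac{(k-y)k}2+\frac{y(y-1)}4\Big)\ge\frac{k-1}4\ge\frac k8,$$

since the left side decreases in $y$ on $[0,k]$. Summing over the blocks gives $nk/8\ge\sqrt{nT}/16$. ∎

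**Consequences.** For a budget $1\le Q\le T/L$, take $n=\lfloor T/L\rfloor$ and $\varepsilon=\min\{1,\sqrt{Q/n}\}$ in (i). This gives $\Omega(\sqrt{LTQ})$, matching Theorems 2 and 3.

Taking $\varepsilon=1$ gives $\Omega(LV)$ for $1\le V\le T/L$, matching Corollary 1(i). With $L=1$ and $n=T$, it also shows that sublinear regret and fit are impossible without a hypothesis on the variation.

Finally, $Q_T\le V_T$. Part (ii) and Theorems 2 and 3 therefore give the minimax rate $\Theta(\sqrt{TV})$ for $L=1$ and $2\le V\le T/2$.

## 6 Related work

We discuss inference systems and online learning in turn, and then compare guarantees.

### 6.1 Interference-aware inference

Xu et al. [6] provision GPU resources using a model of co-location interference. Faye et al. [16] study interference-aware co-location for model serving. The closest work is that of Ji et al. [1], whose system model, benchmark, and metrics we use. Their analysis builds on the saddle-point method of Chen et al. [2].

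### 6.2 Online learning with long-term constraints

Sinha and Vaze [17] obtain $O(\sqrt T)$ static regret and $\tilde O(\sqrt T)$ violation for adversarial convex constraints with a common feasible point. Supantha and Sinha [3] treat moving comparators without a common feasible point. Si Salem [4] studies dynamic regret for constrained bandits.

Without constraints, Besbes et al. [18] establish the rate $V^{1/3}T^{2/3}$. Their lower bound uses noisy observations, so it does not conflict with Theorem 3. Wei et al. [5] give variance-dependent bounds that reduce to $\tilde O(\sqrt{TV})$ for exact observations. Zhang [19] studies variance-aware bounds and the cost of adapting to unknown budgets.

### 6.3 Research gap

Table 2 compares the rates for a fixed system size. Each row uses that paper's own benchmark and variation measures.

**Table 2** Previous guarantees and ours

| Ref | Cost feedback | Dynamic regret | Violation | Slater condition | Budget known |
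|---|---|---|---|---|---|
| [1] | Full | $O(T^{2/3}\max\{P_T,V_g\}^{1/3})$ | $O(T^{2/3})$, expected | Yes | Yes |
| [3] | Full | $O(\sqrt{T(1+P_T)})$ | $O(\sqrt{T(1+P_T)})$ | No | No |
| [4] | Bandit | $\tilde O(\min\{\sqrt{P_TT},V^{1/3}T^{2/3}\})$ | $\tilde O(\sqrt T)$, expected | Yes | Yes |
| [5] | Exact bandit | $\tilde O(\sqrt{TV})$ | No constraints | – | Yes |
| Corollary 1(i) | Full, lag $L$ | $O(L(1+V))$ | $O(1)$, every path | No | No |
| Theorems 2, 3 | Deployed cells and links, lag $L$ | $O(\sqrt{LT(1+Q)})$ | $O(1)$, every path | No | No |

The results of [3, 4] allow more general constraints, and [3] does not let violations cancel across slots. Our bounds use the structure of the scheduling problem, in which only the demand side of the constraints changes. The measures $P_T$ and $Q_T$ are incomparable in general. With constant prices, $L=1$, and demand that keeps changing, the path-length bounds are linear in $T$. On the same inputs, we obtain $O(\sqrt T)$ regret and constant fit.

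## 7 Conclusion and future work

We have extended the guarantees of [1] to decision-dependent interference of the form (1), with partial and delayed cost feedback and arbitrary feasible demand. The fit is bounded on every sample path. The regret has the optimal dependence on the horizon, the lag, and the quadratic variation for $1\le Q\le T/L$, and the algorithm does not need to know that variation.

Several questions remain. The polynomial dependence on the system size is probably far from optimal. Theorem 2 bounds the number of waiting queries, but not the waiting time of each query. Random fluctuations of the prices count toward $Q_T$, and a benchmark based on mean prices would need a different estimator. Finally, this study is theoretical, and we have not evaluated the algorithm on a testbed.

## References

1. Ji M, Zhao H, Jiao L, Tang B, Qu Z, Qian Z, Ye B. Learning to schedule: interference-aware optimization for edge AI inference on shared GPUs. Manuscript for Sci China Inf Sci, 2026
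2. Chen T, Ling Q, Giannakis G B. An online convex optimization approach to proactive network resource allocation. IEEE Trans Signal Process, 2017, 65: 6350–6364
3. Supantha S, Sinha A. Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867
4. Si Salem T. Bandits in flux: adversarial constraints in dynamic environments. arXiv:2601.19867
5. Wei C Y, Hong Y T, Lu C J. Tracking the best expert in non-stationary stochastic environments. In: NeurIPS, 2016
6. Xu F, Xu J, Chen J, et al. iGniter: interference-aware GPU resource provisioning for predictable DNN inference in the cloud. IEEE Trans Parallel Distrib Syst, 2023, 34: 812–827
7. Abe N, Long P M. Associative reinforcement learning using linear probabilistic concepts. In: ICML, 1999
8. Foster D J, Rakhlin A. Beyond UCB: optimal and efficient contextual bandits with regression oracles. In: ICML, 2020
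9. Foster D J, Kakade S M, Qian J, Rakhlin A. The statistical complexity of interactive decision making. arXiv:2112.13487
10. Bárány I, Grinberg V S. On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl, 1981, 41: 1–9
11. Tijdeman R. The chairman assignment problem. Discrete Math, 1980, 32: 323–330
12. Ibarra O H, Kim C E. Fast approximation algorithms for the knapsack and sum of subset problems. J ACM, 1975, 22: 463–468
13. Auer P, Cesa-Bianchi N, Gentile C. Adaptive and self-confident on-line learning algorithms. J Comput Syst Sci, 2002, 64: 48–75
14. Wei C Y, Luo H. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. In: COLT, 2021
15. Yang T, Zhang L, Jin R, Yi J. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. In: ICML, 2016
16. Faye Y, Faticanti F, Jain S, Bronzino F. Roomie: interference-aware colocation for efficient model serving. arXiv:2607.16784
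17. Sinha A, Vaze R. Optimal algorithms for online convex optimization with adversarial constraints. In: NeurIPS, 2024
18. Besbes O, Gur Y, Zeevi A. Stochastic multi-armed-bandit problem with non-stationary rewards. In: NeurIPS, 2014
19. Zhang X. Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116
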